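\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers,sort&compress,square]{natbib}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{Distribution-enforcing strategies for repeated games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-determinant strategies, and autocratic strategies more generally, let one player of a repeated game fix the expected value of a payoff statistic. They need not fix anything else about its distribution, so an opponent who cares about risk may escape their control. We ask when a player can fix the whole distribution. For two-player games with finitely many actions, observed play, and a scalar or vector statistic $\varphi$, the answer comes from the one-shot games with payoff $e^{a\cdot\varphi}$, whose values determine an explicit number $\rho(\varphi)$. Over $n$ rounds, the least influence that the opponent can be left with, measured in the $\infty$-Wasserstein distance, is $n\max\{\rho(\varphi),0\}+o(n)$. It is $o(n)$ exactly when a convex function fits between the logarithms of the minmax and maxmin values of these games. If $\rho(\varphi)<0$, then for every discount factor close enough to one, the player can make the distribution of the realized discounted payoff exactly the same against all opponents. This condition is also necessary if she is to enforce a fixed ball of shifts of some distribution under every time-varying discount sequence close to one. For constant discount factors alone, we prove a weaker necessary condition. We also characterize the finitely supported random walks that a player can force the total payoff to follow. Examples show that controlling the distribution lies strictly between controlling the mean and making the payoff deterministic.
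\end{abstract}

\section{Introduction}
One player of a repeated game can sometimes settle part of the outcome alone. In the repeated prisoner's dilemma, the zero-determinant strategies of \citet{PD} impose a linear relation between the two expected payoffs, whatever the opponent does. \citet{MH} extended them to ``autocratic'' strategies for general action spaces. \citet{DM} then determined which expectations can be controlled in a finite game. Allowing any memory and any degree of patience, player $X$ can hold the expected average of a real statistic $\varphi$ at $v$ if and only if $v$ belongs to the interval of enforceability
\begin{equation}\label{eq:J}
J(\varphi)=\Big[\min_{\tau}\max_{y}\varphi(\tau,y),\ \max_{\tau}\min_{y}\varphi(\tau,y)\Big],
\end{equation}
where $\tau$ ranges over her mixed actions and $y$ over the opponent's actions. Mixing between two fixed mixed actions is always enough.

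The appeal of these strategies is that they determine the opponent's incentives. That conclusion assumes an opponent who cares only about a mean. A strategy that fixes his expected payoff can still let him choose its variance, or his chance of ruin. The same issue arises if he is averse to inequality in the realized totals, or if reproductive success is a nonlinear function of accumulated payoff. \citet{DM} point to nonlinear preferences as a direction for the theory. They cover any statistic of a single round, but a nonlinear function of the \emph{total} payoff is not such a statistic. Control that survives every attitude toward risk requires fixing the distribution of the total. We therefore ask:
\begin{itemize}
\item When can a player dictate the probability distribution of the realized payoff?
\item When she cannot, how much influence over it does the opponent keep?
\end{itemize}

Earlier work comes closest in two ways. Deformed zero-determinant strategies relate moments of the payoffs in a single round \citep{U21}, which is again control of time-averaged expectations. At the other extreme, $X$ can make the average payoff deterministic if she has one pure action that always pays at least $v$ and another that always pays at most $v$ \citep{U22,U26}. This requirement is severe once the opponent has many actions. To our knowledge, no criterion has been given for the games in between, where $X$ must randomize.

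We give one for games with finite action sets and observed actions. The statistic may take values in $\R^d$, so it can record several players' payoffs at once. Fixing a distribution fixes all of its exponential moments, which suggests applying \eqref{eq:J} to $e^{a\cdot\varphi}$ for every $a\in\R^d$. Write the resulting interval as $[e^{\Lambda^-(a)},e^{\Lambda^+(a)}]$. Each $a$ calls for different mixed actions, so there is no evident reason why one strategy should meet infinitely many such constraints together. Our main finding is that, over long horizons, the only further obstacle is the convexity of cumulant generating functions. Player $X$ can fix the distribution of the $n$-round total, up to a sure error of $o(n)$, if and only if some convex function lies between $\Lambda^-$ and $\Lambda^+$.

More precisely, we define a number $\rho(\varphi)$ that measures by how much this condition fails or holds. Its positive part is the influence per round that the opponent retains (Theorem~\ref{th:influence}). When it is negative, a sufficiently patient player can remove the error altogether, and the discounted payoff has exactly the same distribution against all opponents (Theorem~\ref{th:exact}). In that case $-\rho(\varphi)$ is the supremum of the radii within which she can also shift the distribution at will, uniformly over time-varying discount sequences close to one. We do not have a matching converse for constant discount factors alone. Both theorems rest on the argument behind Theorem~\ref{th:walk}, which identifies the random walks that $X$ can force the total payoff to follow.

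Several ideas in the proofs come from elsewhere. \citet{AN} showed that exponential moments govern stochastic dominance between long i.i.d.\ sums. \citet{F} extended this to higher dimensions, and \citet{MPST} developed its economic content. Our Proposition~\ref{prop:dominate} is a version of that comparison in which one sum is produced by two opposed players. We choose exponents by online gradient ascent \citep{Z}, in the spirit of the link between online learning and approachability \citep{ABH}. We correct accumulated errors by the steering argument of \citet{B}, which in one dimension is the feedback rule studied in \citep{U26}. Two further steps are needed. One strategy must handle all upper and lower tails at once. And $X$ must construct a coupling with the target distribution from the play she observes, without knowing the opponent's strategy.

Section~\ref{sec:background} sets up the model and defines $\rho$. Section~\ref{sec:main} proves the three theorems. Section~\ref{sec:properties} relates the criterion to the control of means and of sure payoffs, and Section~\ref{sec:examples} treats examples and large random games.

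\section{Background and auxiliary results}\label{sec:background}

\subsection{Repeated games and realized payoffs}
Players $X$ and $Y$ have finite action sets $S_X$ and $S_Y$. In each round $t=0,1,\dots$ they simultaneously choose $x_t$ and $y_t$, and both actions are then observed. A strategy $\sigma_X$ assigns a mixed action $\sigma_X[h]\in\Delta(S_X)$ to every history $h$, and similarly for $Y$. We often describe strategies of $X$ using private random variables. By Kuhn's theorem, each is equivalent to a strategy of the form above. We say that an event holds \emph{surely} if it has probability one against every $\sigma_Y$.

Fix $\varphi:S_X\times S_Y\to\R^d$. We write $|\cdot|$ for the Euclidean norm, $M>0$ for a bound on $|\varphi|$, and
\[
\varphi_t=\varphi(x_t,y_t),\qquad V_n=\sum_{t<n}\varphi_t .
\]
A \emph{discount sequence} consists of factors $\lambda_t\in(0,1]$ whose weights $w_0=1$, $w_{t+1}=\lambda_tw_t$ have a finite sum $\Omega$. The realized discounted payoff is the random vector
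\[
\Pi=\frac1\Omega\sum_{t\geqslant0}w_t\varphi_t .
\]
A constant factor $\lambda<1$ gives the usual $\Pi=(1-\lambda)\sum_t\lambda^t\varphi_t$.

\begin{definition}
Given a discount sequence, $\sigma_X$ \emph{enforces the distribution} $\mu$ if $\Pi$ has law $\mu$ against every $\sigma_Y$.
\end{definition}

For approximate enforcement we use the $\infty$-Wasserstein distance $\mathcal W_\infty(\mu,\mu')$. It is the infimum of the numbers $r$ for which $\mu$ and $\mu'$ can be coupled to lie within distance $r$ almost surely. When $d=1$, it is the supremum of the gaps between corresponding quantiles, however extreme.

\begin{definition}
The \emph{residual influence} of $Y$ over $n$ rounds is
\[
\mathcal E_n(\varphi)=\inf_{\sigma_X}\ \inf_{\mu}\ \sup_{\sigma_Y}\ \mathcal W_\infty\big(\text{law of }V_n\text{ under }(\sigma_X,\sigma_Y),\ \mu\big).
\]
\end{definition}

\subsection{The exponential games}
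For $a\in\R^d$, let
\[
\Lambda^-(a)=\log\min_{\tau\in\Delta(S_X)}\max_{y}\sum_x\tau(x)e^{a\cdot\varphi(x,y)},\qquad
\Lambda^+(a)=\log\max_{\tau\in\Delta(S_X)}\min_{y}\sum_x\tau(x)e^{a\cdot\varphi(x,y)} .
\]
Both satisfy $|\Lambda^\pm(a)|\leqslant M|a|$. Neither need be convex, and either may be the larger. All of our necessary conditions come from the following observation.

\begin{lemma}\label{lem:replies}
Let $\sigma_X$ be any strategy and let $\sum_t|a_t|<\infty$. Then $Y$ has a reply for which $\log\E\exp(\sum_ta_t\cdot\varphi_t)\geqslant\sum_t\Lambda^-(a_t)$, and a reply for which $\log\E\exp(\sum_ta_t\cdot\varphi_t)\leqslant\sum_t\Lambda^+(a_t)$.
\end{lemma}
\begin{proof}
At a history $h$ of length $t$, let $Y$ maximize $\sum_x\sigma_X[h](x)e^{a_t\cdot\varphi(x,y)}$ over $y$. The conditional expectation of $e^{a_t\cdot\varphi_t}$ is then at least $e^{\Lambda^-(a_t)}$. Iterating and using bounded convergence gives the first claim. For the second, let $Y$ minimize.
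\end{proof}

\begin{definition}
The \emph{influence index} of $\varphi$ is
\begin{equation}\label{eq:rho}
\rho(\varphi)=\sup\ \frac{\Lambda^-(\bar a)-\sum_{i=0}^d\theta_i\Lambda^+(a_i)}{|\bar a|+\sum_{i=0}^d\theta_i|a_i|},\qquad \bar a=\sum_{i=0}^d\theta_ia_i .
\end{equation}
The supremum is over $a_0,\dots,a_d\in\R^d$ and probability vectors $\theta$ for which the denominator is positive.
\end{definition}

Clearly $|\rho(\varphi)|\leqslant M$. The next lemma is an instance of the convex sandwich principle \citep{BMN}.

\begin{lemma}\label{lem:sandwich}
Let $r\in\R$. Then $r\geqslant\rho(\varphi)$ if and only if there is a convex $\Lambda:\R^d\to\R$ with
\begin{equation}\label{eq:sandwich}
\Lambda^-(a)-r|a|\leqslant\Lambda(a)\leqslant\Lambda^+(a)+r|a|\qquad\text{for all }a\in\R^d .
\end{equation}
\end{lemma}
\begin{proof}
The inequality $r\geqslant\rho(\varphi)$ says that $\Lambda^-(\bar a)-r|\bar a|\leqslant\sum_i\theta_i(\Lambda^+(a_i)+r|a_i|)$ for all convex combinations of $d+1$ points. This follows from \eqref{eq:sandwich} by convexity. Conversely, the infimum of the right side over all such representations of $\bar a$ is the convex hull of the function $\Lambda^++r|\cdot|$ \citep[Corollary 17.1.5]{R}. We may take this hull as $\Lambda$.
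\end{proof}

\subsection{Reference walks}
A \emph{reference walk} $Z$ is specified by an integer period $\ell\geqslant1$ and a finitely supported law $\nu$ on $\R^d$. Its position $Z_n$ is the sum of the first $\lfloor n/\ell\rfloor$ terms of an i.i.d.\ sequence with law $\nu$. Its cumulant generating function per round is
\[
\Lambda_Z(a)=\frac1\ell\log\sum_z\nu(z)e^{a\cdot z}.
\]
A convex function need not be close to one of this form, since it may have a kink at the origin. Nevertheless, reference walks suffice in \eqref{eq:sandwich}. We will use Hoeffding's lemma: if $|\xi|\leqslant b$, then $\log\E e^\xi\leqslant\E\xi+b^2/2$.

\begin{lemma}\label{lem:reference}
For every $r'>\rho(\varphi)$, there is a reference walk $Z$ such that $\Lambda_Z$ satisfies \eqref{eq:sandwich} with $r'$ in place of $r$.
\end{lemma}
\begin{proof}
Let $r=\rho(\varphi)$, let $\delta=(r'-r)/2$, and take $\Lambda$ from Lemma~\ref{lem:sandwich}. Then $\Lambda(0)=0$. Subtracting a subgradient of $\Lambda$ at $0$ from $\varphi$, and adjusting $M$, we may assume that $\Lambda\geqslant0$.

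Let $\tau$ attain $\Lambda^+(-a)$, which is at least $-r|a|$. By Hoeffding's lemma, $a\cdot\varphi(\tau,y)\leqslant r|a|+M^2|a|^2/2$ for every $y$. A second application gives $\Lambda^-(a)-r|a|\leqslant M^2|a|^2$. Put $\eta=\delta^2/M^2$. Using this bound for $|a|\leqslant\delta/M^2$ and \eqref{eq:sandwich} for the remaining $a$, we get
\begin{equation}\label{eq:cut}
\Lambda^-(a)-r|a|\leqslant\max\{\Lambda(a)-\eta,0\}+\delta|a| .
\end{equation}

The conjugate $I(z)=\sup_a(a\cdot z-\Lambda(a))$ is nonnegative and lower semicontinuous. It is infinite outside the ball of radius $L=M+|r|$, and $\Lambda(a)=\sup_z(a\cdot z-I(z))$. Cover this ball by finitely many closed subsets of diameter at most $\delta$. In each subset on which $I$ is somewhere finite, choose a minimizer of $I$. The resulting points $z_1,\dots,z_N$ satisfy
\[
\Lambda(a)-\delta|a|\leqslant\max_j\big(a\cdot z_j-I(z_j)\big)\leqslant\Lambda(a).
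\]
Choose $\ell$ with $Ne^{-\ell\eta}\leqslant\min\{1,\delta/L\}$. Let $\nu$ put mass $p_j=e^{-\ell(I(z_j)+\eta)}$ on $\ell z_j$ and the remaining mass on $0$.

The mean of $\nu$ has norm at most $\ell\delta$, so $\Lambda_Z(a)\geqslant-\delta|a|$ by Jensen's inequality. Keeping a single atom gives $\Lambda_Z(a)\geqslant\Lambda(a)-\eta-\delta|a|$. With \eqref{eq:cut}, these bounds yield $\Lambda_Z(a)\geqslant\Lambda^-(a)-(r+2\delta)|a|$. In the other direction, $e^s-1\leqslant|s|e^s$ gives
\[
e^{\ell\Lambda_Z(a)}=1+\sum_jp_j\big(e^{\ell a\cdot z_j}-1\big)\leqslant1+\ell\delta|a|e^{\ell\Lambda(a)}\leqslant e^{\ell(\Lambda(a)+\delta|a|)} .
\]
Hence $\Lambda_Z(a)\leqslant\Lambda^+(a)+(r+\delta)|a|$.
\end{proof}

\subsection{Two standard estimates}
The first estimate is the regret bound for online gradient ascent \citep{Z}. The second is a pathwise form of Blackwell's steering argument \citep{B}.

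\begin{lemma}\label{lem:gradient}
Let $f_0,\dots,f_{n-1}$ be concave, differentiable and $L$-Lipschitz on $[0,A]$. Put $\varepsilon=A/(L\sqrt n)$ and $a_0=0$, and let $a_{t+1}$ be the point of $[0,A]$ nearest to $a_t+\varepsilon f_t'(a_t)$. Then, for all $k\leqslant n$ and $a\in[0,A]$,
\[
\sum_{t<k}f_t(a)\leqslant\sum_{t<k}f_t(a_t)+AL\sqrt n .
\]
\end{lemma}
\begin{proof}
Sum the inequalities $(a_{t+1}-a)^2\leqslant(a_t-a)^2-2\varepsilon(f_t(a)-f_t(a_t))+\varepsilon^2L^2$.
\end{proof}

\begin{lemma}\label{lem:ledger}
Let $0<\gamma\leqslant B$ and $R=B^2/\gamma+B+\gamma/2$. Suppose that $|D|\leqslant R$, that $e$ is a unit vector with $e\cdot D=-|D|$, and that $|G|\leqslant B$ and $e\cdot G\geqslant\gamma$. Then $|D+G|\leqslant R-\gamma/2$.
\end{lemma}
\begin{proof}
If $|D|\leqslant B^2/\gamma$, use the triangle inequality. Otherwise $|D|>\gamma$, and
\[
|D+G|^2\leqslant|D|^2-2\gamma|D|+B^2\leqslant|D|^2-\gamma|D|\leqslant(|D|-\gamma/2)^2 .\qedhere
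\]
\end{proof}

\section{Strategies that enforce distributions}\label{sec:main}
We first treat a scalar, one-sided problem, in which $X$ only needs her total to dominate a reference walk in distribution. We then turn dominance into an inequality that holds on every path of play. Finally, $X$ applies this inequality block after block, in whichever direction reduces her accumulated error.

\subsection{Dominating a random walk}
Recall that $V$ \emph{stochastically dominates} $V'$ if $\PP(V\geqslant s)\geqslant\PP(V'\geqslant s)$ for all real $s$.

\begin{proposition}\label{prop:dominate}
Let $d=1$, and let $Z$ be a reference walk with period $\ell$ such that
\begin{equation}\label{eq:onesided}
\Lambda^+(a)\geqslant\Lambda_Z(a)\quad\text{and}\quad\Lambda^-(-a)\leqslant\Lambda_Z(-a)\qquad\text{for all }a\geqslant0 .
\end{equation}
For every $\delta>0$ and every sufficiently large multiple $n$ of $\ell$, player $X$ has an $n$-round strategy under which $V_n+\delta n$ stochastically dominates $Z_n$ against every $\sigma_Y$.
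\end{proposition}

Throughout this subsection we assume \eqref{eq:onesided}. Subtracting a constant from $\varphi$ and the corresponding drift from $Z$, we may assume that the steps of $Z$ have mean zero. Then $\Lambda_Z\geqslant0$. Let $\ell u_-\leqslant0\leqslant\ell u_+$ be the smallest and largest possible steps, and enlarge $M$ so that $|u_\pm|\leqslant M$. The rate function
\[
I(u)=\sup_{a\in\R}\big(au-\Lambda_Z(a)\big)
\]
is convex, vanishes at $0$, and is finite exactly on $[u_-,u_+]$. We build one strategy for the lower tails and one for each upper tail.

\begin{lemma}[Defense]\label{lem:defense}
Let $\delta>0$, and let $(u_i,c_i)$ be finitely many pairs of real numbers with $u_i\leqslant0$ and $c_i<I(u_i)$. For all large $n$, player $X$ has an $n$-round strategy such that, for every $\sigma_Y$ and every $k\leqslant n$,
\[
\PP(V_k\leqslant nu_i)\leqslant e^{-nc_i}\ \text{ for all }i,\qquad\text{and}\qquad V_k>n(u_--\delta)\ \text{ surely}.
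\]
\end{lemma}
\begin{proof}
For $u_i\leqslant0$, the supremum defining $I(u_i)$ may be restricted to nonpositive exponents. So there are $\eta>0$ and $\alpha_i\geqslant0$ with $-\alpha_iu_i-\Lambda_Z(-\alpha_i)\geqslant c_i+2\eta$. Choose $p>0$ with $1-p|S_X|\geqslant e^{-\eta}$, and then $A\geqslant\max_i\alpha_i$ with $A\delta>2\eta+\log(1/p)$.

For $a\in[0,A]$, take a mixed action attaining $\Lambda^-(-a)$, delete its entries below $p$, and renormalize. The nonzero entries of the result, $\tau_a$, are at least $p$. By \eqref{eq:onesided},
\[
\sum_x\tau_a(x)e^{-a\varphi(x,y)}\leqslant e^{\Lambda_Z(-a)+\eta}\qquad\text{for every }y .
\]
Apply Lemma~\ref{lem:gradient} with $L=2M$ to $f_t(a)=-a\varphi_t-\Lambda_Z(-a)$. The point $a_t$ is known before round $t$, and $X$ plays $\tau_{a_t}$. The conditional expectation of $e^{f_t(a_t)}$ is then at most $e^\eta$. Hence, for large $n$, all $k\leqslant n$ and all $a\in[0,A]$,
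\begin{equation}\label{eq:mgf}
\E e^{-aV_k}\leqslant e^{k\Lambda_Z(-a)+k\eta+2AM\sqrt n}\leqslant e^{n(\Lambda_Z(-a)+2\eta)} .
\end{equation}
Markov's inequality with $a=\alpha_i$ proves the first claim.

Now take any history of length $k$ that can occur. It has probability at least $p^n$ against the opponent who plays its sequence of $Y$-actions unconditionally. Apply \eqref{eq:mgf} to that opponent with $a=A$. Since $\Lambda_Z(-A)\leqslant-Au_-$, this history satisfies $p^ne^{-AV_k}\leqslant e^{n(-Au_-+2\eta)}$. The choice of $A$ gives the second claim.
\end{proof}

\begin{lemma}[Attack]\label{lem:attack}
Let $u\in[0,u_+]$ and $\delta,\eta>0$. For all large $k$, player $X$ has a $k$-round strategy such that, for every $\sigma_Y$,
\[
\PP\big(V_k\geqslant k(u-\delta)\big)\geqslant e^{-k(I(u)+\eta)} .
\]
\end{lemma}
\begin{proof}
Choose $A$ with $A\delta>I(u)+1$. Apply Lemma~\ref{lem:gradient} with horizon $k$ and $L=2M$ to $f_t(a)=a(u-\varphi_t)$, and let $X$ play a mixed action attaining $\Lambda^+(a_t)$. By \eqref{eq:onesided}, the conditional expectation of $e^{-f_t(a_t)}$ is at least $e^{\Lambda_Z(a_t)-a_tu}\geqslant e^{-I(u)}$. The regret bound gives $\sum_{t<k}f_t(a_t)\geqslant A\max\{ku-V_k,0\}-2AM\sqrt k$. Therefore
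\[
e^{-kI(u)-2AM\sqrt k}\leqslant\E e^{-A\max\{ku-V_k,0\}}\leqslant\PP\big(V_k\geqslant k(u-\delta)\big)+e^{-A\delta k}.
\]
For large $k$, the last term is negligible compared with the left side.
\end{proof}

The attack strategy may be bad for the lower tail. The remedy is to use it in short stretches and abandon it at the first failure, which costs only a bounded amount.

\begin{proof}[Proof of Proposition~\ref{prop:dominate}]
We prove the statement with $4\delta$ in place of $\delta$. Hoeffding's lemma gives $\Lambda_Z(a)\leqslant\ell M^2a^2/2$, so $I(\pm\delta)\geqslant\gamma$, where $\gamma=\delta^2/(2\ell M^2)$. Since $I$ is convex and $I(0)=0$,
\begin{equation}\label{eq:gap}
I(u+\delta)\geqslant I(u)+\gamma\quad(u\geqslant0),\qquad I(u-\delta)\geqslant I(u)+\gamma\quad(u\leqslant0).
\end{equation}
We also use the Chernoff bound and Cram\'er's theorem \citep[Section 2.2]{DZ}, along multiples $n$ of $\ell$:
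\begin{equation}\label{eq:cramer}
\PP(Z_n\geqslant nu)\leqslant e^{-nI(u)}\quad(u\geqslant0),\qquad\frac1n\log\PP(Z_n\leqslant nu)\to-I(u)\quad(u_-\leqslant u\leqslant0).
\end{equation}
Take finite grids $U_+\subset[0,u_+]$ and $U_-\subset[u_-,0]$ that contain the endpoints and have gaps of at most $\delta$. Fix one $k$ for which Lemma~\ref{lem:attack} holds with $\eta=\gamma/2$ for every $u\in U_+$. By \eqref{eq:gap}, Lemma~\ref{lem:defense} applies to the pairs $(u-\delta,\,I(u)+\gamma/2)$, $u\in U_-$.

\emph{The strategy.} Player $X$ draws $u$ uniformly from $U_+$ and repeats the $k$-round attack for $u$. An attack succeeds if its total is at least $k(u-\delta)$. After the first failure, she starts the defense strategy and follows it until round $n$. If no attack fails, she plays the final incomplete stretch arbitrarily. In what follows, $n$ is large and $\sigma_Y$ is arbitrary.

\emph{Upper tails.} Let $u\in U_+$. With probability at least $|U_+|^{-1}e^{-n(I(u)+\gamma/2)}$, she draws $u$ and every complete attack succeeds. In that event $V_n\geqslant n(u-2\delta)$. By \eqref{eq:gap} and \eqref{eq:cramer},
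\begin{equation}\label{eq:upper}
\PP\big(V_n\geqslant n(u-2\delta)\big)\geqslant e^{-n(I(u)+\gamma)}\geqslant\PP\big(Z_n\geqslant n(u+\delta)\big).
\end{equation}

\emph{Lower tails.} Each successful attack contributes at least $-k\delta$, and at most one stretch is failed or incomplete. So the total outside the defense phase is at least $-\delta n-kM\geqslant-2\delta n$. Apply Lemma~\ref{lem:defense} conditionally on everything that precedes this phase. With \eqref{eq:cramer}, it gives, for $u\in U_-$,
\begin{equation}\label{eq:lower}
\PP\big(V_n\leqslant n(u-3\delta)\big)\leqslant e^{-n(I(u)+\gamma/2)}\leqslant\PP(Z_n\leqslant nu).
\end{equation}
It also gives $V_n>n(u_--3\delta)$ surely.

\emph{Comparison.} We claim that $\PP(V_n\geqslant n(s-4\delta))\geqslant\PP(Z_n\geqslant ns)$ for every $s$. If $s>u_+$, the right side is $0$. If $s\leqslant u_-$, the left side is $1$. If $\delta\leqslant s\leqslant u_+$, use \eqref{eq:upper} with a point $u\in U_+$ such that $u+\delta\leqslant s\leqslant u+2\delta$. If $u_-<s<\delta$, take $u\in U_-$ with $u<s\leqslant u+\delta$. Then \eqref{eq:lower} gives $\PP(V_n<n(s-4\delta))\leqslant\PP(Z_n<ns)$, as required.
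\end{proof}

\subsection{From dominance to an observable coupling}
Stochastic dominance provides a coupling for each $\sigma_Y$. However, $X$ sees only one path of play and does not know $\sigma_Y$. She needs a single rule that works for all opponents. A \emph{label} is a random variable that she generates at the end of a block of rounds, using the history of the block and private randomization.

\begin{lemma}\label{lem:label}
Let $\sigma_X$ be an $n$-round strategy, $V$ a real function of the $n$-round history, and $\mu$ a finitely supported law. Suppose that $V$ stochastically dominates $\mu$ against every $\sigma_Y$. Then there is a label $\xi$ that has law $\mu$ against every $\sigma_Y$ and satisfies $\xi\leqslant V$ surely.
\end{lemma}
\begin{proof}
For a history $h$ of length $n$, let $F_h(s)$ be $1$ if $V(h)\leqslant s$ and $0$ otherwise. For shorter histories, define
\[
F_h(s)=\max_y\sum_x\sigma_X[h](x)\,F_{h,x,y}(s).
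\]
Each $F_h$ is the distribution function of a finitely supported law $\mu_h$. By construction, the mixture $\mu_{h,y}=\sum_x\sigma_X[h](x)\mu_{h,x,y}$ dominates $\mu_h$ for every $y$. For each fixed $s$, backward induction gives a reply of $Y$ under which $\PP(V\leqslant s)=F_\varnothing(s)$. Hence $\mu_\varnothing$ dominates $\mu$.

If one law on $\R$ dominates another, their quantile coupling defines a Markov kernel that carries the first to the second and never moves upward. Let $K_{h,y}$ be such a kernel from $\mu_{h,y}$ to $\mu_h$. After the block, with $h_t$ denoting the first $t$ rounds, $X$ sets $\xi_n=V$. For $t=n-1,\dots,0$, she draws $\xi_t$ from $K_{h_t,y_t}(\xi_{t+1},\cdot)$. Finally, she obtains $\xi$ from $\xi_0$ by such a kernel from $\mu_\varnothing$ to $\mu$. Thus $\xi\leqslant V$.

Fix $\sigma_Y$. We claim that $\xi_t$ has conditional law $\mu_{h_t}$ given $h_t$. This is true for $t=n$; suppose it holds for $t+1$. Because moves are simultaneous, $x_t$ has law $\sigma_X[h_t]$ given $(h_t,y_t)$. So $\xi_{t+1}$ has law $\mu_{h_t,y_t}$ given $(h_t,y_t)$. Therefore $\xi_t$ has law $\mu_{h_t}$, whatever the value of $y_t$. Taking $t=0$ shows that $\xi$ has law $\mu$.
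\end{proof}

We now return to arbitrary dimension.

\begin{proposition}\label{prop:block}
Let $Z$ be a reference walk in $\R^d$ with period $\ell$. Let $g$ be a continuous real function on the unit sphere such that, for all unit vectors $e$ and all $s\geqslant0$,
\begin{equation}\label{eq:directional}
\Lambda_Z(se)\leqslant\Lambda^+(se)+sg(e),\qquad\Lambda^-(-se)\leqslant\Lambda_Z(-se)+sg(e).
\end{equation}
For every $\delta>0$, there is a multiple $m$ of $\ell$ with the following property. For each unit vector $e$, player $X$ has an $m$-round strategy and a label $\zeta$ such that $\zeta$ has the law of $Z_m$ against every $\sigma_Y$, and
\begin{equation}\label{eq:block}
e\cdot(V_m-\zeta)\geqslant-m\big(g(e)+\delta\big)\qquad\text{surely}.
\end{equation}
\end{proposition}
\begin{proof}
Fix $e$. By \eqref{eq:directional}, the scalar statistic $e\cdot\varphi+g(e)$ and the walk $e\cdot Z$ satisfy \eqref{eq:onesided}. For all large multiples $m$ of $\ell$, Proposition~\ref{prop:dominate} and Lemma~\ref{lem:label} give a strategy and a label $\xi$, distributed as $e\cdot Z_m$, with $\xi\leqslant e\cdot V_m+m(g(e)+\delta/2)$. Draw $\zeta$ from the conditional law of $Z_m$ given $e\cdot Z_m=\xi$. Then $\zeta$ has the law of $Z_m$, and \eqref{eq:block} holds with $\delta/2$.

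The quantity $|V_m-\zeta|/m$ has a bound independent of $m$ and $e$, and $g$ is uniformly continuous. So we may choose one $m$ for a sufficiently fine finite net of directions, and treat every other direction as its nearest net point. This costs at most another $\delta/2$.
\end{proof}

We call this strategy and label an \emph{$e$-block}. Suppose that $X$ plays such blocks in succession, choosing each direction from the earlier play and labels. Conditional on all of that past, $Y$ uses some $m$-round strategy in the next block, so the next label has the law of $Z_m$. Consequently, \emph{the labels $\zeta_0,\zeta_1,\dots$ are i.i.d.\ against every $\sigma_Y$}. Splitting each label into $m/\ell$ steps, according to their conditional law given the sum, produces a copy of $Z$ with $Z_{jm}=\sum_{i<j}\zeta_i$.

\subsection{Which random walks can be enforced}
For a nonempty compact convex set $C\subset\R^d$, write $h_C(a)=\max_{b\in C}a\cdot b$.

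\begin{theorem}\label{th:walk}
For a reference walk $Z$ and such a set $C$, the following are equivalent:
\begin{enumerate}
\item[\emph{(a)}] For every $\delta>0$, there are a strategy $\sigma_X$ and a constant $K$ such that, against every $\sigma_Y$, the play can be coupled with $Z$ so that almost surely
\[
\operatorname{dist}(V_n-Z_n,\ nC)\leqslant\delta n+K\qquad\text{for all }n .
\]
\item[\emph{(b)}] $\Lambda^-(a)-h_C(a)\leqslant\Lambda_Z(a)\leqslant\Lambda^+(a)+h_C(-a)$ for all $a\in\R^d$.
\end{enumerate}
In particular, $X$ can make the total payoff follow $Z$ in the sense of \emph{(a)}, with $C=\{0\}$, if and only if $e^{\Lambda_Z(a)}\in J(e^{a\cdot\varphi})$ for every $a$.
\end{theorem}
\begin{proof}
Assume \emph{(a)}. Under the coupling,
\[
-nh_C(-a)-(\delta n+K)|a|\leqslant a\cdot V_n-a\cdot Z_n\leqslant nh_C(a)+(\delta n+K)|a| .
\]
Compare exponential moments against the two replies of Lemma~\ref{lem:replies}, with $a_t=a$ for $t<n$ and $a_t=0$ afterward. Dividing by $n$, and letting $n\to\infty$ and then $\delta\to0$, gives \emph{(b)}.

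Assume \emph{(b)}. Then \eqref{eq:directional} holds with $g(e)=h_C(-e)=-\min_{b\in C}e\cdot b$. Take $m$ from Proposition~\ref{prop:block} with accuracy $\delta/2$. Player $X$ keeps a ledger $D_j$, starting from $D_0=0$. In block $j$, she picks a unit vector $e_j$ with $e_j\cdot D_j=-|D_j|$ and plays an $e_j$-block. Let $V^{(j)}$ be its total and $\zeta_j$ its label, and let $b_j$ minimize $e_j\cdot b$ over $C$. She sets
\[
G_j=V^{(j)}-\zeta_j-m(b_j-\delta e_j),\qquad D_{j+1}=D_j+G_j .
\]
The vectors $G_j$ are uniformly bounded, and \eqref{eq:block} gives $e_j\cdot G_j\geqslant m\delta/2$. By Lemma~\ref{lem:ledger}, there is a constant $R$ with $|D_j|\leqslant R$ for all $j$. Since $C$ is convex,
\[
V_{jm}-Z_{jm}=D_j+m\sum_{i<j}(b_i-\delta e_i)
\]
lies within $R+\delta jm$ of $jmC$. Rounds inside a block add a bounded error.
\end{proof}

\subsection{The opponent's residual influence}
We can now measure the opponent's influence in every finite game.

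\begin{theorem}\label{th:influence}
For every $\varphi:S_X\times S_Y\to\R^d$,
\[
\lim_{n\to\infty}\frac{\mathcal E_n(\varphi)}n=\inf_{n\geqslant1}\frac{\mathcal E_n(\varphi)}n=\max\{\rho(\varphi),0\}.
\]
In particular, $\mathcal E_n(\varphi)=o(n)$ if and only if some convex function $\Lambda$ satisfies $\Lambda^-\leqslant\Lambda\leqslant\Lambda^+$ on $\R^d$.
\end{theorem}
\begin{proof}
Let $r>\mathcal E_n(\varphi)/n$. There are $\sigma_X$ and $\mu$ such that, against every $\sigma_Y$, the total $V_n$ can be coupled within distance $rn$ of a variable with law $\mu$. The function $\Lambda(a)=n^{-1}\log\int e^{a\cdot z}\,d\mu(z)$ is finite and convex. It differs from $n^{-1}\log\E e^{a\cdot V_n}$ by at most $r|a|$ against every opponent. Lemma~\ref{lem:replies} then gives \eqref{eq:sandwich}, so $r\geqslant\rho(\varphi)$. Thus $\mathcal E_n(\varphi)\geqslant n\max\{\rho(\varphi),0\}$ for all $n$.

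Conversely, let $r>\max\{\rho(\varphi),0\}$. Lemma~\ref{lem:reference} gives a reference walk satisfying Theorem~\ref{th:walk}\emph{(b)}, with $C$ the ball of radius $r$ about $0$. Taking $\mu$ to be the law of $Z_n$ shows that $\limsup_n\mathcal E_n(\varphi)/n\leqslant r$. The last assertion is Lemma~\ref{lem:sandwich} with $r=0$.
\end{proof}

\subsection{Exact enforcement in discounted games}
When $\rho(\varphi)<0$, the inequality \eqref{eq:block} holds with a positive margin. Under discounting, an unpaid error grows relative to the weight of the remaining rounds. The margin lets a patient player keep up with this growth, so that no error is left in the end.

\begin{theorem}\label{th:exact}
Let $c>0$ and suppose that $\rho(\varphi)<-c$. There are a reference walk $Z$, with period $m$ and steps $\zeta_0,\zeta_1,\dots$, and constants $K<\infty$ and $\lambda_*\in(0,1)$, such that the following hold for every $v\in\R^d$ with $|v|\leqslant c$.
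\begin{enumerate}
\item[\emph{(a)}] Player $X$ has a strategy such that, against every $\sigma_Y$, the play can be coupled with $Z$ so that almost surely $|V_n-Z_n-nv|\leqslant K$ for all $n$.
\item[\emph{(b)}] For every discount sequence with $\lambda_t\geqslant\lambda_*$ for all $t$, and in particular for every constant factor in $[\lambda_*,1)$, player $X$ can enforce exactly the distribution of
\[
v+\frac1\Omega\sum_{j\geqslant0}w_{jm}\zeta_j .
\]
\end{enumerate}
Conversely, $\rho(\varphi)\leqslant-c$ under either of the following assumptions:
\begin{enumerate}
\item[\emph{(a$'$)}] Statement \emph{(a)} holds for some $Z$ and $K$ and all $|v|\leqslant c$.
\item[\emph{(b$'$)}] For some $\lambda_*\in(0,1)$, every discount sequence with all $\lambda_t\geqslant\lambda_*$ admits a distribution $\mu$ whose shifts by all $|v|\leqslant c$ are enforceable.
\end{enumerate}
\end{theorem}
\begin{proof}
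Choose $\delta>0$ with $\rho(\varphi)<-c-3\delta$. Lemma~\ref{lem:reference} gives a reference walk satisfying \eqref{eq:directional} with $g\equiv-c-3\delta$. Proposition~\ref{prop:block} then provides $e$-blocks of some length $m$ with
\[
e\cdot(V_m-\zeta)\geqslant m(c+2\delta)\qquad\text{surely}.
\]
Let $Z$ be the walk of period $m$ whose steps are the labels. Put $\gamma=m\delta$, and choose $B\geqslant\gamma$ with $B\geqslant m(M+c)+\max|\zeta|$. Let $R$ be as in Lemma~\ref{lem:ledger}. Choose $\lambda_*\in(0,1)$ such that
\begin{equation}\label{eq:patience}
(M+c)(1-\lambda_*^m)\leqslant\delta,\qquad R-\gamma/2\leqslant\lambda_*^mR .
\end{equation}

Fix $|v|\leqslant c$ and factors $\lambda_t\in[\lambda_*,1]$. For now, the weights need not be summable. Starting from $D_0=0$, player $X$ plays an $e_j$-block in block $j$, where $e_j\cdot D_j=-|D_j|$. She then sets
\[
G_j=\sum_{t=jm}^{jm+m-1}\frac{w_t}{w_{jm}}(\varphi_t-v)-\zeta_j,\qquad D_{j+1}=\frac{w_{jm}}{w_{(j+1)m}}\,(D_j+G_j).
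\]
We have $|G_j|\leqslant B$. By the first inequality in \eqref{eq:patience}, $G_j$ is within $m\delta$ of $V^{(j)}-mv-\zeta_j$, where $V^{(j)}$ is the undiscounted total of the block. Hence $e_j\cdot G_j\geqslant\gamma$. Lemma~\ref{lem:ledger} and the second inequality in \eqref{eq:patience} now give $|D_j|\leqslant R$ for all $j$, by induction. The recursion telescopes to
\begin{equation}\label{eq:telescope}
\sum_{t<jm}w_t(\varphi_t-v)-\sum_{i<j}w_{im}\zeta_i=w_{jm}D_j .
\end{equation}
Taking all $\lambda_t=1$ proves \emph{(a)}, since rounds inside a block add a bounded error. If the weights are summable, the right side of \eqref{eq:telescope} tends to $0$. Thus $\Pi=v+\Omega^{-1}\sum_jw_{jm}\zeta_j$ surely. The labels have the same joint law against every $\sigma_Y$, which proves \emph{(b)}.

Under \emph{(a$'$)}, Lemma~\ref{lem:replies} gives $\Lambda^-(a)\leqslant\Lambda_Z(a)+a\cdot v\leqslant\Lambda^+(a)$ for all $a$ and all $|v|\leqslant c$. Optimizing over $v$ gives \eqref{eq:sandwich} with $r=-c$.

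Under \emph{(b$'$)}, take $\lambda_t=1$ for $t<n-1$ and $\lambda_t=\lambda_*$ afterward. Then $w_t=1$ for $t<n$, and the later weights sum to $\kappa=\lambda_*/(1-\lambda_*)$, so $\Omega=n+\kappa$. For the corresponding $\mu$, let $\Lambda(a)=\Omega^{-1}\log\int e^{\Omega a\cdot z}\,d\mu(z)$. Lemma~\ref{lem:replies} with $a_t=w_ta$ gives
\[
\sum_t\Lambda^-(w_ta)\leqslant\Omega\big(\Lambda(a)+a\cdot v\big)\leqslant\sum_t\Lambda^+(w_ta)\qquad(|v|\leqslant c).
\]
The outer sums differ from $\Omega\Lambda^\pm(a)$ by at most $2\kappa M|a|$. So the convex function $\Lambda$ satisfies \eqref{eq:sandwich} with $r=-c+2\kappa M/\Omega$. Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{remark}
When $d=1$, there are only two unit vectors. The strategy in Theorem~\ref{th:exact} then switches between two fixed blocks according to the sign of one real number. This parallels the two-point strategies of \citep{DM}, with multi-round blocks in place of mixed actions. Section~\ref{sec:inspection} gives a game in which single rounds cannot serve as the blocks.
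\end{remark}

\section{Properties of the influence index}\label{sec:properties}

\subsection{Means, supports, and constant discount factors}
Small exponents in our criterion govern the mean, and large exponents govern the support. Part \emph{(b)} below is our necessary condition for a single discount sequence, such as a constant one.

\begin{proposition}\label{prop:ends}
\leavevmode
\begin{enumerate}
\item[\emph{(a)}] If $\rho(\varphi)\leqslant0$, there is $v\in\R^d$ with $a\cdot v\leqslant\max_\tau\min_ya\cdot\varphi(\tau,y)$ for every $a$. For $d=1$, this says that $v\in J(\varphi)$.
\item[\emph{(b)}] If $X$ enforces $\mu$ under some discount sequence, then for every $a$,
\begin{gather}
\sum_t\Lambda^-(w_ta)\leqslant\log\int e^{\Omega a\cdot z}\,d\mu(z)\leqslant\sum_t\Lambda^+(w_ta),\label{eq:integrated}\\
\min_x\max_y\,a\cdot\varphi(x,y)\leqslant\max_{z\in\operatorname{supp}\mu}a\cdot z\leqslant\min_y\max_x\,a\cdot\varphi(x,y).\label{eq:support}
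\end{gather}
\end{enumerate}
\end{proposition}
\begin{proof}
For \emph{(a)}, let $v$ be a subgradient at $0$ of a convex function between $\Lambda^-$ and $\Lambda^+$. Then $a\cdot v\leqslant\Lambda^+(sa)/s$ for $s>0$. Apply Hoeffding's lemma and let $s\to0$.

Inequality \eqref{eq:integrated} is Lemma~\ref{lem:replies} with $a_t=w_ta$. For \eqref{eq:support}, note that every mixed action has an entry of at least $1/|S_X|$, and that the uniform one has all entries of this size. Therefore
\[
\Lambda^-(a)\geqslant\min_x\max_ya\cdot\varphi(x,y)-\log|S_X|,\qquad
0\leqslant\min_y\max_xa\cdot\varphi(x,y)-\Lambda^+(a)\leqslant\log|S_X| .
\]
Pure actions also give $\Lambda^-(a)\leqslant\min_x\max_ya\cdot\varphi(x,y)$. Replace $a$ by $sa$ in \eqref{eq:integrated}, divide by $s\Omega$, and let $s\to\infty$ using dominated convergence.
\end{proof}

The condition in \emph{(a)} is Blackwell's condition for approaching the point $v$ \citep{B}. For $d=1$, the first inequality in \eqref{eq:support} shows that enforcing a point mass at $v$ requires pure actions $x^\pm$ with
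\begin{equation}\label{eq:pure}
\varphi(x^-,y)\leqslant v\leqslant\varphi(x^+,y)\qquad\text{for all }y .
\end{equation}
This is the pure-action condition of \citep{U22,U26}. It holds exactly when the linear function $\Lambda(a)=av$ lies between $\Lambda^-$ and $\Lambda^+$. Thus the criterion for means is our criterion near $a=0$, and the criterion for deterministic payoffs is the case of linear $\Lambda$.

\subsection{Side payments}
Let $d=1$. Suppose that, along with each action, $X$ may add a bonus of $0$ or $\beta\geqslant0$ to $\varphi$. Call the new statistic $\varphi^\beta$. For either sign of $a$, she uses the bonus that moves the exponential in the desired direction. So $\Lambda^\pm(a)$ increases by $\beta a/2\pm\beta|a|/2$, and \eqref{eq:rho} gives
\begin{equation}\label{eq:bonus}
\rho(\varphi^\beta)=\rho(\varphi)-\beta/2 .
\end{equation}
When $\rho(\varphi)>0$, the number $2\rho(\varphi)$ is therefore the least bonus with which $X$ can reduce the opponent's influence to $o(n)$.

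\section{Applications and examples}\label{sec:examples}
In this section $d=1$.

\subsection{Two-action games}
Suppose that $X$ has two actions and that $v$ is interior to $J(\varphi)$. Some mixed action pays more than $v$ against every $y$, and another pays less. Their difference is a multiple of the difference between the two rows, so one row strictly dominates the other. Hence \eqref{eq:pure} holds strictly, and $\rho(\varphi)<0$. For the opponent's payoff in the prisoner's dilemma, for example, control of the mean comes with control of the distribution. The two notions separate in larger games.

\subsection{A game with an outside option}
Let $Y$ choose between matching pennies and an outside option $O$:
\[
\varphi=\bordermatrix{&O&L&R\cr U&0&1&-1\cr D&0&-1&1\cr}.
\]
Uniform mixing fixes the mean at $0$ but lets $Y$ decide how much risk to bear. Here $\Lambda^+=0$ and $\Lambda^-(a)=\log\cosh a$. The function $|a|/2$ satisfies \eqref{eq:sandwich} with $r=1/2$, and letting $a\to\infty$ shows that no smaller $r$ works. Thus $\rho(\varphi^\beta)=(1-\beta)/2$, whereas $J(\varphi^\beta)=[0,\beta]$.

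If $0<\beta<1$, then $X$ controls an interval of means, but \eqref{eq:support} with $a=1$ shows that she cannot enforce any distribution under any discount sequence. If $\beta>1$, she can enforce a distribution for all discount factors close to one. A deterministic payoff requires $\beta\geqslant2$, by \eqref{eq:pure}.

\subsection{An inspection game}\label{sec:inspection}
Convexity can be the only obstacle. Consider
\[
\varphi=\bordermatrix{&L&R\cr U&1&0\cr D&0&2\cr}.
\]
Write $u=e^a$. Playing $U$ with probability $(u+1)/(u+2)$ equalizes the two columns of $e^{a\varphi}$. For $a\neq0$ the columns move in opposite directions as this probability varies, so
\[
\Lambda^-(a)=\Lambda^+(a)=\Lambda_0(a):=\log\frac{u^2+u+1}{u+2}.
\]
Each exponential moment can thus be fixed by an unconditional strategy. Differentiating in $a$,
\[
\Lambda_0'=1+\frac{u^2-2u-2}{(u^2+u+1)(u+2)},\qquad
\Lambda_0''=\frac{u\,(-u^4+4u^3+15u^2+16u+2)}{(u^2+u+1)^2(u+2)^2}.
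\]
The slope exceeds $1$ for $u>1+\sqrt3$ and tends to $1$ as $u\to\infty$. So $\Lambda_0$ is not convex, and $\rho(\varphi)>0$.

The defect is small. Since $\Lambda_0''>0$ for $u\leqslant4$, the function $\Lambda_1(a)=\int_0^a\min\{\Lambda_0',1\}$ is convex. The inequality $\Lambda_0'\leqslant1+1/15$ is equivalent to $u(u-6)^2+32-3u\geqslant0$, which is clear both for $u\leqslant10$ and for $u>10$. Hence $0\leqslant\Lambda_0(a)-\Lambda_1(a)\leqslant\max\{a,0\}/15$. The function $\Lambda_1(a)+a/30$ therefore satisfies \eqref{eq:sandwich} with $r=1/30$.

By \eqref{eq:bonus}, there is a threshold $\beta^*\in(0,1/15]$ with the following properties. For $\beta<\beta^*$, the residual influence grows linearly in $n$. For $\beta>\beta^*$, a sufficiently patient $X$ can enforce a distribution exactly. By comparison, fixing the mean needs no bonus, and a deterministic payoff needs $\beta\geqslant1$.

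For $\beta<1$, the two blocks cannot be single rounds. Suppose that the payoff of a mixed action $\tau^+$, against each column, dominated that of $\tau^-$ against each column. Against $L$, no action pays as much as $2$, so $\tau^-$ never uses $D$. Then $\tau^-$ pays at least $1$ against $L$, and $\tau^+$ must surely pay at least $1$ against both columns. No action does so.

\subsection{Large random games}
In a random game, polynomially many actions are enough to control the distribution, while a deterministic payoff needs exponentially many.

\begin{proposition}
Let $|S_Y|=k$ and $|S_X|=N$, and let the entries of $\varphi$ be independent and uniform on $[0,1]$. Suppose that $k\to\infty$, $N\geqslant100k^2\log k$ and $N=o(2^k)$. With probability tending to one, $\rho(\varphi)\leqslant-1/(4k)$ and \eqref{eq:pure} fails for every $v$.
\end{proposition}
\begin{proof}
If \eqref{eq:pure} holds, then some row lies entirely on one side of $1/2$. This has probability at most $2N2^{-k}$.

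Put $\varepsilon=1/k$. Let $\tau^+$ be uniform on the rows whose entries all exceed $\varepsilon$, and $\tau^-$ uniform on those whose entries are all below $1-\varepsilon$. A row has each property with probability $(1-1/k)^k\geqslant1/4$. So, with probability tending to one, each set has at least $N/8$ rows. Conditional on the first set, its entries are independent and uniform on $[\varepsilon,1]$. Conditional on the second, its entries are independent and uniform on $[0,1-\varepsilon]$.

The Dvoretzky--Kiefer--Wolfowitz inequality \citep{Ma} says that the empirical distribution function of $n$ independent samples deviates from the true one by more than $\kappa$ with probability at most $2e^{-2n\kappa^2}$. Apply it with $\kappa=\varepsilon/4$ to each column of each set. The total failure probability is at most $4ke^{-N/(64k^2)}$, which tends to $0$. Outside this event, all empirical quantiles are within $\varepsilon/4$ of the true ones.

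Let $\xi$ be uniform on $[0,1-\varepsilon]$. Against every column, the payoff of $\tau^+$ then dominates $\xi+3\varepsilon/4$, and the payoff of $\tau^-$ is dominated by $\xi+\varepsilon/4$. It follows that $\Lambda(a)=\log\E e^{a(\xi+\varepsilon/2)}$ satisfies \eqref{eq:sandwich} with $r=-\varepsilon/4$.
\end{proof}

\section{Discussion}
The interval of enforceability of \citet{DM} carries more information than the control of means. Applied to the exponentials of a statistic, it determines how much influence the opponent has over the whole distribution of the long-run total. A player who can pin each exponential moment separately can pin the distribution up to a sure error of $o(n)$, provided that the logarithms of the pinned values can be chosen to form a convex function.

Exact enforcement removes the assumption of risk neutrality from the theory of equalizers. Suppose that $\varphi$ records the payoffs that $Y$ cares about, that $\rho(\varphi)<0$, and that the discount factor is close enough to one. The strategy of Theorem~\ref{th:exact} makes $Y$ indifferent among all of his strategies, under every preference that depends only on the distribution of $\Pi$. Player $X$ does not need to know that preference. For scalar $\varphi$, if $\rho(\varphi)$ is not negative, Theorem~\ref{th:influence} still gives the best possible bound, to first order in $n$, on how far $Y$ can move the quantiles of the total.

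Three questions remain open. For constant discount factors close to one, there is a gap between the sufficient condition $\rho(\varphi)<0$ and the necessary condition \eqref{eq:integrated}. We have not determined when exact enforcement is possible in the boundary case $\rho(\varphi)=0$. Finally, our blocks may be long, and we have no counterpart of the formula in \citep{DM} for the least discount factor that permits enforcement.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2011)]{ABH}
J.~Abernethy, P.~L. Bartlett, and E.~Hazan. Blackwell approachability and no-regret learning are equivalent. In \emph{Proceedings of COLT}, 2011.

\bibitem[Aubrun and Nechita(2009)]{AN}
G.~Aubrun and I.~Nechita. Stochastic domination for iterated convolutions and catalytic majorization. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 45, 2009. arXiv:0707.0211.

\bibitem[Baron et~al.(1994)]{BMN}
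K.~Baron, J.~Matkowski, and K.~Nikodem. A sandwich with convexity. \emph{Mathematica Pannonica}, 5, 1994.

\bibitem[Blackwell(1956)]{B}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.

\bibitem[Dimou and McAvoy(2025)]{DM}
N.~Dimou and A.~McAvoy. Expectation-enforcing strategies for repeated games. arXiv:2511.19828, 2025.

\bibitem[Fritz(2020)]{F}
T.~Fritz. The asymptotic comparison of random walks on topological abelian groups. arXiv:2004.13655, 2020.

\bibitem[Massart(1990)]{Ma}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[McAvoy and Hauert(2016)]{MH}
A.~McAvoy and C.~Hauert. Autocratic strategies for iterated games with arbitrary action spaces. \emph{Proceedings of the National Academy of Sciences}, 113:3573--3578, 2016.

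\bibitem[Mu et~al.(2024)]{MPST}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz. Monotone additive statistics. \emph{Econometrica}, 92, 2024.

\bibitem[Press and Dyson(2012)]{PD}
W.~H. Press and F.~J. Dyson. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. \emph{Proceedings of the National Academy of Sciences}, 109:10409--10413, 2012.

\bibitem[Rockafellar(1970)]{R}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Ueda(2021)]{U21}
M.~Ueda. Tit-for-tat strategy as a deformed zero-determinant strategy in repeated games. \emph{Journal of the Physical Society of Japan}, 90:025002, 2021.

\bibitem[Ueda(2022)]{U22}
M.~Ueda. Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games. \emph{Journal of the Physical Society of Japan}, 91:084801, 2022.

\bibitem[Ueda(2026)]{U26}
M.~Ueda. Feedback autocratic strategies in stochastic games. arXiv:2610.36683, 2026.

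\bibitem[Zinkevich(2003)]{Z}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{Proceedings of ICML}, 2003.

\end{thebibliography}

\end{document}
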